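# The Critical Angle of Structural Transfer: Sharp Query Limits for Testing Rare Gaussian Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

Auxiliary outliers may help a detector learn from current data even when they point in the wrong direction. We determine how far this can go in a high-dimensional Gaussian model with finitely many rare outlier categories. Away from critical parameter values, an explicit subspace recursion gives the optimal limiting power of statistical query learners for every number of adaptive rounds. A polynomial-time procedure attains this power with finite-sample false discovery rate (FDR) control, and a low-degree lower bound locates the same final barrier. For one category, the result is a sharp critical angle between the auxiliary and target directions. For several, one auxiliary category can start a cascade that reveals target categories orthogonal to it. The barrier is computational: in the regime studied, exhaustive search needs no auxiliary data.

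## 1 Introduction

In out-of-distribution (OOD) testing, labeled outliers from another source rarely match the current ones. GLADE (Anonymous, 2026) therefore uses them to *route* observations into regions, and learns a score from current data within each region. Its analysis shows that known group-specific directions outperform a common linear direction, and finds the angle at which directly transferred directions lose this advantage. For relearned scores, its power guarantee assumes that the score estimates are accurate.

This leaves the main promise of structural transfer unquantified. How much directional mismatch can relearning repair, and could another learner repair more?

We answer both questions for rare Gaussian outliers. Suppose that the outlier fraction is $\rho\to0$, the squared signal length is $2r\log(1/\rho)$ with $r>1$, and the auxiliary direction is off by an angle $\varphi$. Take about $d\rho^{-1-\beta}$ test observations in dimension $d$, where $d$ is polynomial in $1/\rho$ and $0<\beta<1$. Direct transfer succeeds or fails according to whether $r\cos^2\varphi$ is above or below $1$. For statistical query learners, the boundary moves to

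$$
q^\star(\beta)=\begin{cases}(\sqrt{1+\beta}-\sqrt\beta)^2,&0<\beta\le 1/3,\\ (1-\beta)/2,&1/3\le\beta<1.\end{cases}\tag{1}
$$

For $r=2$ and $\beta=1/2$, the tolerable mismatch grows from $45^\circ$ to about $69^\circ$. Between these angles, either data source alone leaves a query learner with vanishing power, while the two together give power tending to one.

**Contributions.** In the model of Section 2.1, we establish three results.

1. **Attainable power.** Iterated routing controls FDR in finite samples and attains an explicit power $\Gamma_s$ in $s$ rounds. It does not need the outlier fraction, signal strengths, or angles.
2. **Matching limits.** At noncritical parameters, no $s$-round query learner exceeds $\Gamma_s$, even with superpolynomially many queries and access to weighted covariance matrices. Low-degree polynomials cannot recognize the categories that the recursion never reaches.
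3. **Consequences for transfer.** We derive (1) and construct $K$ categories that need exactly $K$ rounds. We also show that, for equal-length auxiliary means and $\beta<1$, routing by auxiliary category probabilities followed by mean-difference fits gains nothing over the best direct transfer.

**Related work.** (1) **Conformal testing and outlier transfer.** Our validity argument is that of Bates et al. (2023) and Marandon et al. (2024). Liang et al. (2024) use labeled outliers to weight conformal evidence. Kalan & Kpotufe (2024) obtain minimax rates for supervised outlier transfer. Here the target outliers are unlabeled and the obstruction is computational.

(2) **Computational barriers.** Without auxiliary data, the sample size $d/\rho^2$ is the familiar spectral threshold. Related barriers for planted structure and clustering appear in Brennan et al. (2018), Schramm & Wein (2022), and Even et al. (2025). Kadavankandy et al. (2018) show that side information helps belief propagation find a hidden subgraph. We determine the whole exponent between $d/\rho$ and $d/\rho^2$, for any fixed configuration of categories. We use the query framework of Feldman et al. (2017), concentration over a hidden direction in the spirit of Diakonikolas et al. (2023), and the cumulant bound of Schramm & Wein. Our signal scaling follows Donoho & Jin (2004).

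(3) **Sequential subspace learning.** Conditioning on learned directions to expose new ones is an established idea for multi-index models (Chen & Meka, 2020; Troiani et al., 2024; Diakonikolas et al., 2025; Damian et al., 2025). Our procedure borrows it. The subspace sequences of Troiani et al. and Damian et al. are determined by which conditional moments vanish. In our model every target direction already appears in the second moment, and the sequence is determined by large-deviation exponents.

## 2 Structural Transfer via Iterated Routing

### 2.1 Problem setup

Fix target vectors $u_1,\dots,u_K\in\mathbb R^D$, auxiliary vectors $v_1,\dots,v_{K_0}\in\mathbb R^D$, and positive proportions $\pi_k$ summing to one. Set $u_0=0$. We allow $K_0=0$. All limits are as $\rho\to0$, with $\ell=\log(1/\rho)$ and $\lambda=\sqrt{2\ell}$. An unknown linear isometry $O:\mathbb R^D\to\mathbb R^d$ gives the means

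$$\mu_k=\lambda Ou_k,\qquad \nu_c=\lambda Ov_c.$$

The inlier law is $P_0=N(0,I_d)$ and the outlier law is $P_1=\sum_k\pi_kN(\mu_k,I_d)$. We observe three independent samples:

- $m$ unlabeled test draws from $P=(1-\rho)P_0+\rho P_1$;
- $n_{\rm cal}$ calibration draws from $P_0$;
- at least $d$ labeled auxiliary draws from each $N(\nu_c,I_d)$.

Write $\omega_0=1-\rho$ and $\omega_k=\rho\pi_k$ for the weights of $P$. For fixed $\delta,\beta>0$, assume

$$
d=\rho^{-\delta+o(1)},\qquad m=d\rho^{-1-\beta+o(1)},\qquad n_{\rm cal}\,\rho\to\infty.\tag{2}
$$

Fix an FDR level $\alpha\in(0,1)$. Average power, AP, is the expected fraction of test outliers rejected. We also use GLADE's power functional for the Benjamini–Hochberg (BH) procedure with a score $S$. With $p_S(x)=P_0\{S(X')\ge S(x)\}$ and $F_S(t)=P_1\{p_S\le t\}$, it is

$$
\mathrm{Pow}_\alpha(S)=F_S(\tau),\qquad \tau=\sup\{t\in[0,1]:t\le\alpha[(1-\rho)t+\rho F_S(t)]\}.
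$$

Throughout, $\Pi_V$ denotes orthogonal projection onto $V$.

### 2.2 The procedure

Let $L=\lceil\log m\rceil$ and $\varepsilon=dL^5/m$, and choose a number of rounds $s<L$. Any fixed upper bound may replace $K$ below.

**Step 1. Auxiliary span.** Let $U_0$ be the span of the auxiliary category averages. Reserve $s$ disjoint test batches, each of size $n=\lfloor m/L\rfloor$.

**Step 2. Routing and local learning.** For $j=0,\dots,s-1$, choose orthonormal coordinates on $U_j$ and divide $[-L,L]^{\dim U_j}$ into unit cubes $J$. Put $Q=I-\Pi_{U_j}$. Use averages over batch $j+1$ to estimate

$$
p_J=P\{\Pi_{U_j}X\in J\},\qquad M_J=\mathbb E\big[\mathbf 1\{\Pi_{U_j}X\in J\}\,Q(XX^\top-I)Q\big].
$$

Obtain $U_{j+1}$ by adjoining to $U_j$ the top $K$ eigenvectors, within $U_j^\perp$, of

$$
\widehat T=\sum_J\widehat M_J/h_J,\qquad h_J=\big(\max\{\widehat p_J,0\}+\varepsilon\big)^{1/2}.
$$

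These weights equalize noise across cells, so the most informative cell need not be known.

**Step 3. Conformal testing.** Set $\widehat S(x)=\|\Pi_{U_s}x\|$. Compute conformal p-values for the unreserved test observations, breaking ties at random, and apply BH at level $\alpha$.

## 3 Theory: Attainable Power, Query Limits, and the Critical Angle

### 3.1 Validity and attainable power

For a subspace $V\subseteq\mathbb R^D$ and $y\in V$, define

$$
a_0(y)=\|y\|^2,\qquad a_k(y)=1+\|y-\Pi_Vu_k\|^2\ \ (k\ge1),\qquad a(y)=\min_{0\le l\le K}a_l(y).
$$

A unit cell at $\lambda Oy$ has total mass about $\rho^{a(y)}$, of which category $k$ contributes about $\rho^{a_k(y)}$. The best ratio of squared signal to noise variance is therefore about $\rho^{1+\psi_k(V)}$, where

$$
\psi_k(V)=\min_{y\in V}\{2a_k(y)-a(y)\}-1.
$$

Starting from $V_0=\operatorname{span}\{v_c\}$, define

$$
V_{s+1}=V_s+\operatorname{span}\{u_k:\psi_k(V_s)<\beta\},\qquad
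\Gamma_s=\sum_{k=1}^K\pi_k\mathbf 1\{\|\Pi_{V_s}u_k\|>1\}.\tag{3}
$$

Each strict increase adds a new $u_k$, so $V_s=V_K$ for $s\ge K$.

**Theorem 1** (Validity and power)**.** *The procedure runs in polynomial time. Its FDR is at most $\alpha$ whenever the calibration and null test observations are exchangeable given the auxiliary data, test states, and non-null observations. In the model of Section 2.1, for fixed $s$,*

$$
\mathrm{AP}\ge\Gamma_s-o(1),\qquad \mathrm{Pow}_\alpha(\widehat S)\ge\Gamma_s-o_{\mathbb P}(1).
$$

*These bounds also hold if the isometry condition is relaxed to $O^\top O\to I_D$.*

### 3.2 Matching lower bounds

A *query* is any measurable $f:\mathbb R^d\to[0,1]$. Let $p=\mathbb E_Pf$ and $M=\mathbb E_P[f(X)(XX^\top-I)]$. An oracle may return any scalar $\widehat p$ and symmetric matrix $\widehat M$ satisfying

$$
|\widehat p-p|\le\sqrt{p/m}+1/m,\qquad \|\widehat M-M\|_{\rm op}\le\sqrt{dp/m}+d/m.\tag{4}
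$$

The scalar answer is the VSTAT$(m)$ oracle of Feldman et al., up to constants. The matrix answer additionally permits spectral methods at their sampling accuracy. A *query learner* accesses $P$ only through this oracle and outputs a score. In each round it submits a batch of queries, which may depend on earlier answers.

Call the parameters *noncritical* if $\psi_k(V_s)\ne\beta$ and $\|\Pi_{V_s}u_k\|\ne1$ for all $k\ge1$ and all $s$.

**Theorem 2** (Optimal power for every number of rounds)**.** *Suppose that the parameters are noncritical and $O$ is uniformly distributed. There is $\gamma>0$ with the following property. Let a possibly randomized query learner know the $\nu_c$ and all parameters except $O$, and make at most $\exp(\rho^{-\gamma})$ queries in $s$ rounds, where $s$ may depend on $\rho$. For some oracle satisfying (4), its output obeys*

$$\mathrm{Pow}_\alpha(\widehat S)\le\Gamma_s+o_{\mathbb P}(1).$$

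*Conversely, for fixed $s$, iterated routing attains $\Gamma_s-o_{\mathbb P}(1)$ against every oracle, using $s$ rounds and polylogarithmically many queries.*

Thus unlimited adaptivity achieves exactly $\Gamma_K$. Because oracle errors can be adversarial, we also prove a bound for actual samples.

For this bound, let $O$ map $V_K$ by a fixed isometry onto the first $\dim V_K$ coordinates. Let it map $V_K^\perp$ into the other $d'$ coordinates by a matrix of independent uniform signs divided by $\sqrt{d'}$. Then $O^\top O\to I_D$ in probability, so Theorem 1 applies. Split each test observation accordingly as $X_i=(Y_i,W_i)$.

**Theorem 3** (Low-degree barrier)**.** *Suppose that the parameters are noncritical and some $u_k\notin V_K$. Let $\theta$ indicate that $X_1$ belongs to such a category. Under the preceding prior, there is $\gamma>0$ such that*

$$\mathbb E(g-\theta)^2\ge(1-o(1))\,\mathbb E\theta^2$$

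*uniformly over polynomials $g$ of degree at most $\rho^{-\gamma}$ in $(W_i)_{i\le m}$ whose coefficients are arbitrary measurable functions of $(Y_i)_{i\le m}$.*

Such an estimator is asymptotically no better than zero, even with unrestricted routing on every direction that (3) reaches.

### 3.3 The critical angle and cascades of transfer

**Corollary 1** (Critical angle)**.** *Let $K=1$, or let $K=2$ with $u_2=-u_1$. Suppose that $\|u_1\|^2=r>1$, that $V_0$ is a line at angle $\varphi$ to $u_1$, and that $0<\beta<1$.*

*(i) If $r\cos^2\varphi>q^\star(\beta)$, one round gives power tending to one.*

*(ii) If $r\cos^2\varphi<q^\star(\beta)$, Theorems 2 and 3 apply with $\Gamma_s=0$ for every $s$.*

The two branches of (1) reflect different mechanisms. When $1/3\le r\cos^2\varphi<1$, the most informative cell lies where outliers begin to outnumber inliers. Below $1/3$, it lies where they are still a vanishing minority.

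**Example 1** (One auxiliary category reveals $K$ target categories)**.** Let $b_0,\dots,b_K$ be orthonormal, $r\ge3$, $0<\beta<1$, and $q^\star(\beta)<q<1$. Take

$$v_1=b_0,\qquad u_k=\sqrt q\,b_{k-1}+\sqrt{r-q}\,b_k,\qquad\pi_k=1/K.$$

The parameters are noncritical and $\Gamma_s=s/K$ for $0\le s\le K$. Every category is eventually detected, although all but the first are orthogonal to the auxiliary mean. Query learners need $K$ rounds to do so. Without the auxiliary category, $\Gamma_s=0$ for every $s$.

### 3.4 What routing contributes

Our router includes cells of polynomially small inlier mass. Routing by auxiliary category probabilities, as in GLADE, need not produce such cells.

**Proposition 1** (Category probabilities with mean-difference fits)**.** *Let $\beta<1$, let $O$ be uniform, and suppose that $\|\Pi_{V_0}u_k\|\ne1$ for all $k$. Suppose that the $v_c$ are distinct and of equal length. Let $A_c(x)$ be the exact auxiliary category posterior under fixed positive priors. Any score that uses the test sample only through the projections $\Pi_{OV_0}X_i$ and the sums $\sum_iA_c(X_i)X_i$ has $\mathrm{Pow}_\alpha\le\Gamma_0+o_{\mathbb P}(1)$.*

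In Corollary 1 with $q^\star(\beta)<r\cos^2\varphi<1$, these scores have vanishing power, whereas one round of our procedure has power tending to one.

**Proposition 2** (Exhaustive search)**.** *For every $\beta>0$, an exhaustive search over one test batch, using no auxiliary data, yields a score with $\mathrm{Pow}_\alpha\ge\sum_k\pi_k\mathbf 1\{\|u_k\|>1\}-o_{\mathbb P}(1)$.*

Proposition C.1 of the GLADE paper attributes the benefit of routing to representation or estimation. Proposition 2 and Theorem 2 identify computation as a further source.

## 4 Discussion

In this model, the value of auxiliary outliers to a query learner is determined by their span and by the recursion (3). The analysis suggests routing into regions where inliers are scarce, and reusing learned directions as routers.

The lower bounds concern query learners and low-degree polynomials. They are not proofs against all polynomial-time algorithms, and low-degree predictions can fail in other problems (Jia & Vijayaraghavan, 2026). Proposition 1 does not cover GLADE's logistic local fits. The power results are asymptotic, with a fixed number of categories, and we do not resolve the critical parameter values.

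## A Proof of the Upper Bound

Throughout the appendices, $C$ and $c_0$ are positive constants depending only on fixed parameters, and $\rho$ is sufficiently small. Note that $L\asymp\ell$ and $\varepsilon=\rho^{1+\beta+o(1)}$.

*Proof of Theorem 1.* Only nonempty cells enter the computation, so the running time is polynomial. Conditioning further on the reserved batches fixes the score and leaves the calibration and remaining null observations exchangeable. Conformal BH controls FDR under this condition (Marandon et al., 2024; Anonymous, 2026, Lemma B.1). It remains to bound power.

**Accuracy of the local moments.** We claim that, with probability tending to one, every cell in every round satisfies

$$
\max\{|\widehat p_J-p_J|,\ \|\widehat M_J-M_J\|_{\rm op}\}\le\sqrt{\varepsilon p_J}+\varepsilon.\tag{5}
$$

Condition on $U_j$. There are at most $(2L)^{K_0+sK}=\rho^{-o(1)}$ cells. Let $p_{J,k}$ be the probability of belonging to category $k$ and cell $J$. Let $N_{J,k}$ be the corresponding batch count, $N_J=\sum_{k\ge0}N_{J,k}$, and $w_k=Q\mu_k$. Within a category, $\Pi_{U_j}X$ and $QX$ are independent. Hence

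$$M_J=\sum_{k=1}^Kp_{J,k}w_kw_k^\top.\tag{6}$$

Bernstein's inequality gives $|N_{J,k}/n-p_{J,k}|\le2(\sqrt{p_Jd/n}+d/n)$ except with probability $2e^{-d}$.

Given the cells and categories, write $QX_i=w_{k_i}+Z_i$, where the $Z_i$ are independent standard Gaussians on $U_j^\perp$. Except with probability $Ce^{-c_0d}$, the sum of the $Z_i$ over each category in cell $J$ has norm at most $2\sqrt{N_Jd}$, and

$$\Big\|\sum_{i\text{ in cell }J}(Z_iZ_i^\top-Q)\Big\|_{\rm op}\le C(\sqrt{N_Jd}+d)$$

(Vershynin, 2018, Theorem 4.6.1). Since $\|w_k\|^2\le C\ell$ and $N_J\le C(np_J+d)$, both errors in (5) are at most $C\ell(\sqrt{p_Jd/n}+d/n)$. This and a union bound prove the claim.

With probability tending to one, each auxiliary average is also within distance $2$ of $\nu_c$. On these events the next step is deterministic.

**Growth of the subspace.** We show by induction that

$$\operatorname{dist}(Ov,U_j)\to0\quad\text{for every fixed }v\in V_j.\tag{7}$$

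This holds for $j=0$ because $\lambda\to\infty$. Assume it for $j$. Taking the inner product of $\Pi_{U_j}Ox$ with $O\Pi_{V_j}x$ shows that, for fixed $x\in\mathbb R^D$,

$$\|\Pi_{V_j}x\|-o(1)\le\|\Pi_{U_j}Ox\|\le\|x\|+o(1).\tag{8}$$

Considering $p_J\le4\varepsilon$ and $p_J>4\varepsilon$ separately in (5) gives

$$(p_J+\varepsilon)/5\le h_J^2\le3(p_J+\varepsilon).$$

Put $T=\sum_JM_J/h_J$. Each cell contributes at most $4\sqrt\varepsilon$ to $\xi=\|\widehat T-T\|_{\rm op}$, so $\xi\le\rho^{(1+\beta)/2-o(1)}$.

By (6), $T$ is positive semidefinite with rank at most $K$. The $(K+1)$st eigenvalue of $\widehat T$ is therefore at most $\xi$, and $z^\top Tz\le2\xi$ for every unit vector $z\perp U_{j+1}$. Keeping a single term of $T$ gives, for all $J$ and $k$,

$$\operatorname{dist}(\mu_k,U_{j+1})^2\le2\xi h_J/p_{J,k}.\tag{9}$$

Suppose that $\psi_k(V_j)<\beta$, and let $y\in V_j$ attain the minimum defining $\psi_k(V_j)$. Put

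$$\widehat y=\Pi_{U_j}O(y+u_k-\Pi_{V_j}u_k).$$

Since $\lambda\|\widehat y\|=O(\sqrt\ell)$, some cell $J$ contains $\lambda\widehat y$. By (8),

$$
\|\widehat y-\Pi_{U_j}Ou_k\|\le\|y-\Pi_{V_j}u_k\|+o(1),\qquad
\|\widehat y-\Pi_{U_j}Ou_l\|\ge\|y-\Pi_{V_j}u_l\|-o(1)
$$

for all $0\le l\le K$. Integrating the Gaussian densities over this unit cube yields $p_{J,k}\ge\rho^{a_k(y)+o(1)}$ and $p_J\le\rho^{a(y)-o(1)}$.

Moreover, $a(y)\le2a_k(y)-a(y)<1+\beta$, so $\varepsilon\le\rho^{a(y)}$ and $h_J\le\rho^{a(y)/2-o(1)}$. The right side of (9) is thus at most $\rho^{(\beta-\psi_k(V_j))/2-o(1)}$, which tends to zero. This proves (7) for $j+1$.

**Power.** Assume $\Gamma_s>0$. Choose $t>1$ smaller than every $\|\Pi_{V_s}u_k\|$ that exceeds one, and let $B=\{\widehat S\ge t\lambda\}$. Since $\dim U_s$ is bounded, a chi-squared tail bound and (8) give

$$P_0(B)\le\rho^{t^2-o(1)}=o(\rho),\qquad P_1(B)\ge\Gamma_s-o(1).\tag{10}$$

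The threshold $P_0(B)$ is then feasible in the definition of $\tau$, so $\mathrm{Pow}_\alpha(\widehat S)\ge P_1(B)$.

The conformal p-value of any observation in $B$ is at most $(1+N_B)/(n_{\rm cal}+1)$, where $N_B$ counts calibration observations in $B$. By (2) and (10), this is $o_{\mathbb P}(\rho)$. There are $(1-o(1))m$ unreserved observations, among which at least $(\Gamma_s-o_{\mathbb P}(1))m\rho$ outliers lie in $B$. BH rejects all of these with probability tending to one. The total number of outliers is $(1+o_{\mathbb P}(1))m\rho$, which proves the bound on AP. ∎

## B Proofs of the Lower Bounds

Let $\kappa$ be the smallest positive value of $\psi_k(V_j)-\beta$ over all $k$ and $j$, or $1$ if there is none. Set $\gamma=\min\{\kappa,\delta\}/20$ and $\zeta=m^{-2}$.

### B.1 Two supporting lemmas

**Lemma B.1** (Information in a router)**.** *Let $\eta_k$ be the posterior probability of category $k$ given $\Pi_{OV}X$, where $X\sim P$. Then $I_k(V):=\mathbb E\eta_k^2\le\rho^{1+\psi_k(V)-o(1)}$.*

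*Proof.* At $\lambda Oy$, the projected density of category $l$, multiplied by $\omega_l$, is within constant factors of $\rho^{a_l(y)}$. Thus

$$I_k(V)\le C\lambda^D\int_V\rho^{2a_k(y)-a(y)}\,dy.$$

The exponent is at least $1+\psi_k(V)$ and at least $a_k(y)$. It is therefore at least $(1-1/\ell)(1+\psi_k(V))+a_k(y)/\ell$. Since $\rho^{a_k/\ell}=e^{-a_k}$ is integrable, the claim follows. ∎

**Lemma B.2** (A query does not see a random shift)**.** *Let $f:\mathbb R^d\to[0,1]$, $x_0\in\mathbb R^d$, and $F(w)=\mathbb Ef(x_0+w+Z)$ with $Z\sim N(0,I_d)$. Let $w$ be uniform on a sphere of radius $b=O(\sqrt\ell)$ in a subspace of dimension $d'\ge d/2$. For $\ell^3/\sqrt d\le x\le1$,*

$$\mathbb P\{|F(w)-F(0)|>x(F(0)+\zeta)\}\le2\exp(-c_0dx^2/\ell^2).$$

*Proof.* We may assume $F>0$. Gaussian differentiation gives $\nabla F=\mathbb E[fZ]$. For a unit vector $z$ and $t>0$, Jensen's inequality under the probability weight $f/F$ gives

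$$\exp(t\,z^\top\nabla F/F)\le\mathbb E[fe^{tz^\top Z}]/F\le e^{t^2/2}/F.$$

Optimizing in $t$ yields $\|\nabla F\|\le F\sqrt{2\log(1/F)}$. Treating $F\ge\zeta$ and $F<\zeta$ separately shows that $H=\log(F+\zeta)$ is $2\sqrt{\log m}$-Lipschitz. Concentration on the sphere (Vershynin, 2018, Theorem 5.1.4) gives

$$\mathbb P\{|H(w)-\mathbb EH(w)|>t\}\le2e^{-c_0dt^2/\ell^2},\qquad 0\le\log\mathbb Ee^{H(w)}-\mathbb EH(w)\le C\ell^2/d.\tag{11}$$

To locate the mean, put $\Lambda_b(z)=\mathbb E_w\exp(w^\top z-b^2/2)$. Then

$$\mathbb EF(w)-F(0)=\mathbb E[f(x_0+Z)(\Lambda_b(Z)-1)].$$

The Gaussian noise operator with correlation $(L-1)^{-1/2}$ maps $\Lambda_{b\sqrt{L-1}}$ to $\Lambda_b$. By Nelson's hypercontractive inequality, it is a contraction from the Gaussian $2$-norm to the Gaussian $L$-norm. With $w'$ an independent copy of $w$, we obtain

$$\|\Lambda_b-1\|_L^2\le\mathbb Ee^{(L-1)w^\top w'}-1\le e^{L^2b^4/(2d')}-1\le C\ell^4/d.$$

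Hölder's inequality and $\zeta^{-1/L}\le e^2$ now give

$$|\mathbb EF(w)-F(0)|\le C\ell^2d^{-1/2}F(0)^{1-1/L}\le C\ell^2d^{-1/2}(F(0)+\zeta).$$

Together with (11), this implies $|\mathbb EH(w)-H(0)|\le C\ell^2/\sqrt d\le x/4$. Take $t=x/4$ in (11) and use $e^{x/2}-1\le x$. ∎

### B.2 The query bound

*Proof of Theorem 2.* Answers satisfying (4) also satisfy (5) after projection by $Q$. Appendix A therefore proves the converse statement.

**An idealized interaction.** Fix the learner's internal randomness, and let $\mathcal F_j$ be generated by the restriction of $O$ to $V_j$. In round $j+1$, call category $k$ *hidden* if $\psi_k(V_j)>\beta$. Answer each query with its exact moments under the mixture in which every hidden $\mu_k$ is replaced by $\Pi_{OV_j}\mu_k$.

By noncriticality, all other $u_k$ lie in $V_{j+1}$. Induction shows that the transcript after $j$ rounds is $\mathcal F_j$-measurable. We verify that all these answers satisfy (4) with probability tending to one.

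**Accuracy of the answers.** Consider a query $f$ in round $j+1$. Given $\mathcal F_j$, the query is fixed and each $w_k=\mu_k-\Pi_{OV_j}\mu_k$ is uniform on a sphere in $(OV_j)^\perp$. Let $F_k$ be the function in Lemma B.2 with $x_0=\Pi_{OV_j}\mu_k$, and take $x=\rho^{-\gamma}/\sqrt d$. Except with probability $2K\exp(-c_0\rho^{-2\gamma}/\ell^2)$,

$$|F_k(w_k)-F_k(0)|\le x(F_k(0)+\zeta)\quad\text{for all }k.\tag{12}$$

By a union bound, (12) holds for every query with probability tending to one.

The true answer is $p=\sum_{k\ge0}\omega_kF_k(w_k)$. Put $p^\circ=\sum_{k\ge0}\omega_kF_k(0)$. Since $x\le1/2$, (12) implies $p^\circ\le2p+\zeta$.

Now consider the mixture in which *all* means are projected onto $OV_j$. Under it, $f$ has mean $p^\circ$, and the posterior of category $k$ given $X$ is $\eta_k$. Cauchy–Schwarz therefore gives

$$\omega_kF_k(0)=\mathbb E[\eta_kf]\le\sqrt{I_k(V_j)\,p^\circ}.$$

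For hidden $k$, Lemma B.1 and (2) give $I_k(V_j)\le\rho^{\kappa-o(1)}d/m$. Writing $\Delta=\sqrt{p/m}+1/m$, we conclude that

$$\omega_k(F_k(0)+\zeta)\le\rho^{2\gamma}\sqrt d\,\Delta\quad\text{for every hidden }k.\tag{13}$$

By (12) and (13), the scalar error is at most $K\rho^\gamma\Delta\le\Delta$.

For the matrix error, let $X\sim N(\mu,I)$ with $\|\mu\|^2\le C\ell$. For a unit vector $z$, split the expectation according to whether $|z^\top(X-\mu)|\le3\sqrt{\log m}$. This gives

$$\big|\mathbb E[f(X)((z^\top X)^2-1)]\big|\le C\ell\,(\mathbb Ef(X)+\zeta).$$

Apply this to the original and projected versions of each hidden category. By (12) and (13), the matrix error is at most $C\ell\rho^{2\gamma}\sqrt d\,\Delta\le\sqrt d\,\Delta$, as (4) permits.

Define the actual oracle to give the idealized answer whenever it satisfies (4), and the exact answer otherwise. The two interactions agree with probability tending to one.

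**Power of the output.** The idealized output $\widehat S$ is $\mathcal F_s$-measurable. Every feasible BH threshold is at most $\bar\tau=\alpha\rho/(1-\alpha)$. The set $B=\{p_{\widehat S}\le\bar\tau\}$ therefore satisfies

$$P_0(B)\le\bar\tau,\qquad\mathrm{Pow}_\alpha(\widehat S)\le P_1(B).$$

Apply Lemma B.2 to $f=\mathbf 1_B$ with $x=1$, followed by the Neyman–Pearson lemma. With $\overline\Phi$ the standard normal tail, we obtain for all $k$

$$
N(\mu_k,I)(B)\le2N(\Pi_{OV_s}\mu_k,I)(B)+\zeta
\le2\overline\Phi\big(\overline\Phi^{-1}(\bar\tau)-\lambda\|\Pi_{V_s}u_k\|\big)+\zeta,\tag{14}
$$

except with probability $2Ke^{-c_0d/\ell^2}$. Since $\overline\Phi^{-1}(\bar\tau)=(1+o(1))\lambda$, the right side vanishes whenever $\|\Pi_{V_s}u_k\|<1$. The other categories have total weight $\Gamma_s$. ∎

### B.3 The low-degree bound

We use Theorem 2.2 of Schramm & Wein (2022), in the cumulant form of their Section 2.5. Let $\mathbf W=\mathbf S+\mathbf Z$, where $\mathbf Z$ is standard Gaussian and independent of $(\theta,\mathbf S)$. The minimum mean squared error for $\theta$ among polynomials of degree at most $N$ in $\mathbf W$ is $\mathbb E\theta^2-\mathrm{Corr}^2$, where

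$$\mathrm{Corr}^2\le\sum_{|G|\le N}\operatorname{cum}(G)^2.$$

Here $G$ ranges over multisets of entries, and $\operatorname{cum}(G)$ is the joint cumulant of $\theta$ and those entries of $\mathbf S$. We have dropped their factorial denominators. They take $\theta$ to be a function of $\mathbf S$, but replacing it by $\mathbb E[\theta\mid\mathbf S]$ changes neither side of the inequality.

*Proof of Theorem 3.* Condition on $(Y_i)_{i\le m}$. The categories $k_i$ remain independent. Put $\bar\eta_i=\mathbb P\{u_{k_i}\notin V_K\mid Y_i\}$. The signal entry $\mathbf S_{ij}$ depends only on $k_i$ and the $j$th row of the sign matrix, and it is odd in that row. It satisfies

$$|\mathbf S_{ij}|\le\sigma\mathbf 1\{u_{k_i}\notin V_K\},\qquad\sigma^2=C\ell/d.$$

View a multiset $G$ of $h\ge1$ entries as a bipartite multigraph on observations and coordinates, always including observation $1$ as a vertex. Its cumulant vanishes if the graph is disconnected, by independence. It also vanishes if a coordinate has odd degree, by sign symmetry. A contributing graph with $h_1$ further observations and $h_2$ coordinates therefore has

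$$h_1+h_2\le h,\qquad1\le h_2\le h/2.$$

In the partition formula for a cumulant of $h+1$ variables, the absolute coefficients sum to at most $(h+1)^h$. Every observation of $G$ appears in at least one block of each partition. Hence

$$|\operatorname{cum}(G)|\le(h+1)^h\sigma^h\prod_{\text{observations }i\text{ of }G}\bar\eta_i.$$

Put $R=d\rho^{10\gamma}$, so that $1\le R\le d$. Lemma B.1 gives $\mathbb E\sum_i\bar\eta_i^2\le d\rho^{\kappa-o(1)}$. The event $\mathcal E=\{\sum_{i\ge2}\bar\eta_i^2\le R\}$ thus has probability tending to one.

There are at most $h^2$ pairs $(h_1,h_2)$, and at most $h^{2h}$ multigraphs with $h$ edges on given vertex sets. On $\mathcal E$, summing over the vertex sets contributes at most $\bar\eta_1^2R^{h_1}d^{h_2}$, and

$$d^{-h}R^{h_1}d^{h_2}\le(R/d)^{h-h_2}\le\rho^{5\gamma h}.$$

Including the empty multiset, the conditional correlation on $\mathcal E$ satisfies

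$$\mathrm{Corr}^2\le\bar\eta_1^2\Big[1+\sum_{1\le h\le\rho^{-\gamma}}(C\ell h^4\rho^{5\gamma})^h\Big]\le2\bar\eta_1^2.$$

Off $\mathcal E$, use $\mathrm{Corr}^2\le\mathbb E[\theta^2\mid Y_1]=\bar\eta_1$. Since $\mathcal E$ is independent of $Y_1$,

$$\mathbb E\,\mathrm{Corr}^2\le2\mathbb E\bar\eta_1^2+\rho\,\mathbb P(\mathcal E^c)=o(\rho).$$

Finally, $\mathbb E\theta^2$ is a positive constant times $\rho$. ∎

## C Proofs of the Structural Consequences

*Proof of Corollary 1.* First ignore all categories except $0$ and $k$. Write $q=\|\Pi_Vu_k\|^2$. Components of $y$ orthogonal to $\Pi_Vu_k$ only increase the objective, so we may treat $y$ as a scalar. Then

$$2a_k-\min\{a_0,a_k\}=\max\{2-2q+(y-2\sqrt q)^2,\ 1+(y-\sqrt q)^2\}.$$

The first expression is the larger exactly when $y\le y_0=(1+q)/(2\sqrt q)$, with $y_0=\infty$ if $q=0$. For $q<1$, the minimizer is $y^\star=\min\{2\sqrt q,y_0\}\le2/\sqrt3$. For $q\ge1$, it is $y^\star=\sqrt q$. The minimum equals $1+\psi(q)$, where

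$$\psi(q)=\begin{cases}1-2q,&0\le q\le1/3,\\(1-q)^2/(4q),&1/3\le q\le1,\\0,&q\ge1.\end{cases}$$

Other categories can only decrease $a$. Hence $\psi_k(V)\ge\psi(q)$, with equality if none of them lowers $a(y^\star)$. An opposite category does not lower it, because $y^\star\ge0$.

In the corollary we thus have $\psi_k(V_0)=\psi(r\cos^2\varphi)$. The function $\psi$ is strictly decreasing on $[0,1]$, and its inverse is (1). In case (i), $V_1$ contains the target vectors, so $\Gamma_1=1$. In case (ii), the parameters are noncritical, $V_s=V_0$, and $\Gamma_s=0$. ∎

*Verification of Example 1.* Suppose that $V_s=\operatorname{span}\{b_0,\dots,b_s\}$ with $s<K$. Categories $l\le s$ have $\psi_l(V_s)=0$. Categories $l\ge s+2$ have zero projection, so $\psi_l(V_s)\ge1>\beta$.

Category $s+1$ has projection $\sqrt q\,b_s$. At $y^\star b_s$, we have $a_l-a_0=1$ for $l\ge s+2$. For $1\le l\le s$,

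$$a_l-a_0\ge1+r-4\sqrt{r/3}\ge0,$$

because $r\ge3$. Thus $\psi_{s+1}(V_s)=\psi(q)<\beta$, and the next round adds exactly $b_{s+1}$.

All squared projections belong to $\{0,q,r\}$, so the parameters are noncritical and $\Gamma_s=s/K$. Without auxiliary data, $\psi_k(\{0\})=1>\beta$ for every $k$. ∎

*Proof of Proposition 1.* Let $\mathbf A$ have entries $A_c(X_i)$. It depends on the test sample only through $Y_i=\Pi_{OV_0}X_i$. Under $P_0$, $A_c(X)$ converges to the indicator that $c$ maximizes $v_c^\top O^\top X$. Each $c$ does so with positive probability, because the $v_c$ are distinct and of equal length. With probability tending to one, therefore, $\mathbf A^\top\mathbf A\succeq c_0mI$ and there are at most $2m\rho$ outliers.

Condition on $\mathcal F_0$, the $Y_i$, and the categories, within this event. The remaining part of $O$ is still uniform. The routed sums, projected onto $(OV_0)^\perp$, equal $\mathbf A^\top(\mathbf S+\mathbf Z)$. Here the rows of $\mathbf S$ are the residual means and $\mathbf Z$ is standard Gaussian.

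Let $\mathbb P$ be the joint law of $O$ and these sums, and let $\mathbb Q$ be the law with $\mathbf S$ replaced by zero. Then

$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le\frac{\mathbb E\|\mathbf A^\top\mathbf S\|_F^2}{2c_0m}\le C\ell m\rho^2=d\rho^{1-\beta-o(1)}.$$

Under $\mathbb Q$, the score is independent of the remaining part of $O$. The event $\mathcal B$ that (14) fails with $s=0$ thus has $\mathbb Q(\mathcal B)\le2Ke^{-c_0d/\ell^2}$. By data processing,

$$\mathbb P(\mathcal B)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2}{\log(1/\mathbb Q(\mathcal B))}\to0.$$

The power bound follows from (14). ∎

*Proof of Proposition 2.* Take a $1/\ell$-net of the unit sphere with at most $(3\ell)^d$ points. For each $K$-tuple $z$ from the net, put $S_z(x)=\max_kz_k^\top x$ and $B_z=\{S_z\ge\lambda\}$. Mills' inequality gives $P_0(B_z)\le K\rho/\lambda=o(\rho)$, so $P(B_z)\le2\rho$.

By Bernstein's inequality, all the batch frequencies of these sets are within $\rho/\ell$ of their means, except with probability

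$$2(3\ell)^{Kd}\exp(-c_0n\rho/\ell^2).$$

This tends to zero because $n\rho=d\rho^{-\beta+o(1)}$. The tuple with the largest frequency therefore maximizes $P_1(B_z)$ up to $o(1)$. Net points nearest to the directions of the nonzero $\mu_k$ achieve

$$P_1(B_z)\ge\sum_k\pi_k\mathbf 1\{\|u_k\|>1\}-o(1).$$

The argument following (10) completes the proof. ∎
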